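\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Neural Network Approximations of Mean Field Games with non-separable Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the convergence result of Assouli and Missaoui for the Deep Galerkin Method applied to Mean Field Games (MFGs). The result has two parts: networks with one hidden layer can make both losses arbitrarily small, and networks that satisfy the Dirichlet problem converge to its solution. We obtain the first part from the uniform continuity of the residuals, and we include a proof of the universal approximation theorem that it requires. We obtain the second part from a single energy inequality for the heat equation, without the theory of nonlinear parabolic equations. The argument allows errors in the equations and in the boundary values, and it needs neither coercivity nor monotonicity. It gives convergence in the energy norm instead of $L^p$ with $p<2$.
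\end{abstract}

\end{frontmatter}

\section{Introduction}

Mean Field Games (MFGs) describe the equilibria of large populations of interacting agents \cite{LL}. The value function $\phi$ and the density $\rho$ satisfy a backward Hamilton--Jacobi--Bellman equation (HJB) and a forward Fokker--Planck equation (FP),
\begin{equation}\label{mfg}
\left\{
\begin{array}{rl}
-\partial_t\phi-\nu\Delta\phi+H(x,\rho,\nabla\phi)=0 &\text{in } E,\\
\partial_t\rho-\nu\Delta\rho-\dv a(x,\rho,\nabla\phi)=0 &\text{in } E,\\
\rho(0,x)=\rho_0(x),\quad \phi(T,x)=g(x,\rho(T,x)) &\text{in } \Omega,
\end{array}
\right.
\end{equation}
where $\Omega\subset\R^d$ is bounded, $E=[0,T]\times\Omega$, and $a(x,\rho,p)=\rho\nabla_pH(x,\rho,p)$. The Hamiltonian is non-separable when it cannot be written as $H_0(x,p)-f_0(x,\rho)$, which happens in models of congestion and traffic.

Assouli and Missaoui \cite{AM} adapted the Deep Galerkin Method (DGM) of \cite{SS} to this system and called their algorithm MFDGM. Their convergence result consists of two theorems. The first gives networks with small losses. Its proof combines Hornik's theorem \cite{Hornik} with H\"older estimates for each nonlinear term. The second gives convergence to the solution in $L^p$ for $p<2$. Its proof relies on an estimate of Porzio \cite{Porzio}, a theorem on almost everywhere convergence of gradients \cite{BDGO}, and part of a proof in \cite{SS}.

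\medskip
\emph{Contributions} We prove both theorems without any of these results. For the first, the networks and their derivatives stay in a bounded set, so no integral estimate is needed. For the second, we observe that the assumed bound on $H$ does not involve $\rho$. The HJB equation is therefore a heat equation whose source is bounded in $L^2$, whatever the density does. This makes the gradients of the value functions compact in $L^2$, and the FP equation can then be treated by the same inequality. The approximate problem displayed in \cite{AM} contains no error terms. We prove the second theorem in that form, and also with the errors that a network actually makes.

\medskip
\emph{Contents} Section \ref{method} recalls the networks and the losses. Section \ref{conv} states the two theorems, and Section \ref{related} discusses earlier work. Section \ref{tests} tests the assumptions on two examples, and Section \ref{concl} concludes. The proofs are in the two appendices.

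\section{Methodology}\label{method}

Fix a bounded, non-constant activation function $\sigma\in\mathcal C^2(\R)$ and write $z=(t,x)$. The networks with one hidden layer of $n$ units form the class
\[
\mathcal N^n(\sigma)=\Big\{z\mapsto\sum_{i=1}^n\beta_i\,\sigma(w_i\cdot z+c_i):\ \beta_i,c_i\in\R,\ w_i\in\R^{1+d}\Big\}.
\]
These classes increase with $n$, and their union $\mathcal N(\sigma)$ is a vector space. A pair of networks $(\rho_\theta,\phi_\omega)$ has the residuals
\begin{align*}
\mathcal H_1(\rho_\theta,\phi_\omega)&=\partial_t\phi_\omega+\nu\Delta\phi_\omega-H(x,\rho_\theta,\nabla\phi_\omega),\\
\mathcal H_2(\rho_\theta,\phi_\omega)&=\partial_t\rho_\theta-\nu\Delta\rho_\theta-\dv a(x,\rho_\theta,\nabla\phi_\omega).
\end{align*}
Given a solution $(\phi,\rho)$ and measures $\mu_1$ on $E$ and $\mu_2$ on $\Omega$, the losses analysed in \cite[Section 3]{AM} are
\begin{align*}
L_1(\rho_\theta,\phi_\omega)&=\|\mathcal H_1(\rho_\theta,\phi_\omega)\|^2_{L^2(\mu_1)}+\|\phi_\omega(T)-\phi(T)\|^2_{L^2(\mu_2)},\\
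L_2(\rho_\theta,\phi_\omega)&=\|\mathcal H_2(\rho_\theta,\phi_\omega)\|^2_{L^2(\mu_1)}+\|\rho_\theta(0)-\rho_0\|^2_{L^2(\mu_2)}.
\end{align*}
All data are measurable in $x$. We write $\mathcal C^{1,2}$ for the space of functions $u$ on $[0,T]\times\R^d$ for which $Ju=(u,\partial_tu,\nabla u,\nabla^2u)$ exists and is continuous, and we put $|u|_E=\sup_E|Ju|$.

\section{Convergence}\label{conv}

The first theorem uses the following parts of the assumptions of the same names in \cite{AM}.
\begin{itemize}
\item {\bf (H1):} $E$ is compact, and $\mu_1$, $\mu_2$ are probability measures on $E$, $\Omega$.
\item {\bf (H2):} System (\ref{mfg}) has a solution $(\phi,\rho)\in\mathcal C^{1,2}\times\mathcal C^{1,2}$.
\item {\bf (H3):} On bounded sets of $(\rho,p)$, the functions $H$, $\nabla_pH$, $\nabla_{pp}H$, $\nabla_{\rho p}H$ are Lipschitz in $(\rho,p)$, uniformly in $x$.
\end{itemize}
As in \cite[Appendix A]{AM}, a regular function on the compact set $E$ is taken to be the restriction of one on $[0,T]\times\R^d$. We do not need the uniqueness, the H\"older continuity or the polynomial growth assumed there.

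\begin{remark}\label{chain}
In this classical setting, the divergence in (\ref{mfg}) and in $\mathcal H_2$ is
\begin{equation}\label{div}
\begin{split}
\dv a(x,\rho,\nabla\phi)={}&\nabla_pH\cdot\nabla\rho+\rho\,\nabla_{\rho p}H\cdot\nabla\rho\\
&+\rho\operatorname{tr}(\nabla_{pp}H\,\nabla^2\phi)+\rho\,B(x,\rho,\nabla\phi).
\end{split}
\end{equation}
The proof in \cite{AM} uses this formula with $B=0$; see Remark 3.1 there. If $\nabla_pH$ is $\mathcal C^1$ and depends on $x$, the chain rule gives $B=\sum_i\partial_{x_i}\partial_{p_i}H$. We cover both cases by allowing any continuous $B$.
\end{remark}

\begin{theorem}\label{one}
Suppose that {\bf (H1)}--{\bf (H3)} hold. For every $\epsilon>0$ there are $\rho_\theta,\phi_\omega\in\mathcal N(\sigma)$ such that
\[
L_1(\rho_\theta,\phi_\omega)\le\epsilon,\qquad L_2(\rho_\theta,\phi_\omega)\le\epsilon,\qquad |\rho_\theta-\rho|_E+|\phi_\omega-\phi|_E\le\epsilon .
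\]
\end{theorem}

This contains \cite[Theorem 3.1]{AM}, and we prove it in \ref{appA}. In particular, there are networks with $n$ units whose losses tend to zero and which converge uniformly to the solution as $n\to\infty$.

\medskip
The second theorem concerns networks that are not known in advance to be close to the solution. Assumptions {\bf (H1)}--{\bf (H3)} are no longer in force. Let $\Omega$ be any bounded open set, $\Omega_T=(0,T)\times\Omega$ and $\Gamma=(0,T)\times\partial\Omega$, and consider
\begin{equation}\label{dir}
\left\{
\begin{array}{rl}
-\partial_t\phi-\nu\Delta\phi+H(x,\rho,\nabla\phi)=0 &\text{in } \Omega_T,\\
\partial_t\rho-\nu\Delta\rho-\dv a(x,\rho,\nabla\phi)=0 &\text{in } \Omega_T,\\
\rho(0)=\rho_0,\quad \phi(T)=g(\cdot,\rho(T)) &\text{in } \Omega,\\
\rho=\phi=0 &\text{on } \Gamma.
\end{array}
\right.
\end{equation}
We denote the norms of $L^2(\Omega_T)$ and $L^2(\Omega)$ by $\|\cdot\|$ and $\|\cdot\|_\Omega$. The energy space, called $V_0^{2,2}$ in \cite{AM}, is
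\[
V=L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega)),\qquad
\|u\|_V=\operatorname*{ess\,sup}_t\|u(t)\|_\Omega+\|\nabla u\|.
\]
We use the same expression $\|u\|_V$ when $u$ does not vanish on $\Gamma$. Solutions of (\ref{dir}) are sought in $V\times V$, with derivatives in the sense of distributions. In place of (H4)--(H6) of \cite{AM}, we assume only the following.
\begin{itemize}
\item {\bf (G):} $\nu>0$, the functions $H$, $a$, $g$ are continuous in their arguments other than $x$, and there are $K>0$ and $\kappa\in L^2(\Omega_T)$ such that
\[
|H(x,\rho,p)|\le\kappa+K|p|,\qquad |a(x,\rho,p)|\le\kappa+K(|\rho|+|p|).
\]
\end{itemize}
Both bounds follow from the first inequality of (H4), which \cite{AM} imposes on $H$ and $a$ (called $\gamma$ and $a_3$ there). The continuity of $H$ and $a$ is also assumed in \cite{AM}. The conditions on $\nu$ and $g$ are not stated there, and we use them only in part (b) below.

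The approximate problem displayed in \cite[Section 3]{AM} asks the networks $(\phi^n,\rho^n)$ to satisfy all four lines of (\ref{dir}) exactly. Since a network will in general satisfy them only up to an error, we also consider the following weaker requirements.
\begin{itemize}
\item {\bf (A1):} $L_1(\rho^n,\phi^n)\to0$ and $L_2(\rho^n,\phi^n)\to0$, for Lebesgue measure.
\item {\bf (A2):} $\phi^n(T)-g(\cdot,\rho^n(T))\to0$ in measure on $\Omega$.
\item {\bf (A3):} There are $b_1^n,b_2^n\to0$ in $H^1(\Omega_T)$ with $\phi^n-b_1^n\in V$ and $\rho^n-b_2^n\in V$.
\end{itemize}
Condition {\bf (A2)} follows from {\bf (A1)} when $g$ does not depend on $\rho$. Condition {\bf (A3)} says that the boundary values tend to zero. It holds with $b_i^n=0$ when they vanish.

\begin{theorem}\label{two}
Suppose that (\ref{dir}) has a unique bounded solution $(\phi,\rho)\in V\times V$, and let $\phi^n,\rho^n\in\mathcal N(\sigma)$. Then
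\[
\|\phi^n-\phi\|_V+\|\rho^n-\rho\|_V\to0
\]
in each of the following cases.
\begin{itemize}
\item[(a)] The networks solve the approximate problem of \cite{AM}.
\item[(b)] {\bf (G)} and {\bf (A1)}--{\bf (A3)} hold, and either (\ref{dir}) has no other solution in $V\times V$ or the networks are uniformly bounded on $\Omega_T$.
\end{itemize}
In particular, the networks converge strongly in $L^p(\Omega_T)\times L^p(\Omega_T)$ for every $p\le2$.
\end{theorem}

We prove this in \ref{appB}. Part (a) contains \cite[Theorem 3.2]{AM} as printed, and it is immediate. The substance is in part (b). Its first alternative is the sense in which \cite[Appendix B]{AM} uses uniqueness, since the limit constructed there is not shown to be bounded.

\begin{remark}
Assumption (H6) of \cite{AM}, when imposed on $a$, requires $a\cdot p\ge\alpha|p|^2$. This fails at $\rho=0$, so it is useful to have a proof that avoids (H6). Our assumptions can be met. The non-separable Hamiltonian $H=\sqrt{1+|p|^2}/(1+\rho^2)$ satisfies the bounds in {\bf (G)}. Moreover, if $H$ is smooth and the solution of (\ref{dir}) is in $\mathcal C^{1,2}$, the networks given by Theorem \ref{one} on $\overline{\Omega_T}$ satisfy {\bf (A1)}--{\bf (A3)}, with $b_1^n=\phi^n-\phi$ and $b_2^n=\rho^n-\rho$.
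\end{remark}

\section{Related Works}\label{related}

{\bf DGM and MFDGM:} The division of the analysis into two theorems is due to Sirignano and Spiliopoulos \cite{SS}, who treat one quasilinear equation. The principal part of that equation is nonlinear in the gradient, which explains the use of \cite{Porzio,BDGO}. The proof in \cite{AM} follows the same route. In (\ref{dir}), each equation has the heat operator as its principal part, and our proof exploits this.

\medskip
{\bf Universal approximation:} Lemma \ref{uat} is a parabolic form of Hornik's theorem \cite{Hornik}. We prove it by the method of Leshno, Lin, Pinkus and Schocken \cite{LLPS}, which Pinkus \cite[Section 4]{Pinkus} applies to derivatives, together with Weierstrass's Gaussian smoothing. Hofgard, Sun and Cohen \cite[Theorem 3.4]{HSC} bound a DGM residual in the uniform norm, for a first-order equation on a simplex. \ref{appA} combines these known ideas.

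\medskip
{\bf Finite elements:} The closest argument to \ref{appB} is that of Osborne and Smears \cite{OS}, for finite element approximations of separable MFGs. They also derive energy bounds, extract a subsequence and improve weak convergence to strong convergence. They treat the terminal coupling by a duality argument, which the terminal term of $L_1$ allows us to avoid. Smears and Wells \cite{SW} show that the error is equivalent to the residual. Their result is quantitative, but it requires a separable convex Hamiltonian and monotone couplings, so it does not give Theorem \ref{two}.

\medskip
{\bf Compactness:} It is a classical principle that compactness, vanishing residuals and uniqueness imply convergence. Mukherjee et al.\ \cite{MFDL} apply it to neural solvers, where compactness is assumed or enforced by a penalty. Here compactness comes from the equations, through a special case of the Aubin--Lions lemma that we prove directly.

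\section{Analytic Tests}\label{tests}

Two examples show the role of the boundary and terminal conditions in Theorem \ref{two}(b). They are not used in the proofs. In both, $\nu=1$, $H=0$ and $\rho_0=0$, and $(0,0)$ is the only solution of (\ref{dir}).

\medskip
{\bf Test 1:} Some control of the boundary values is necessary. Let $\Omega=(0,1)$ and $g=0$. The function $u=t^{-1/2}e^{-(x+1)^2/(4t)}$, extended by zero for $t\le0$, is a smooth solution of the heat equation near $\overline{\Omega_T}$. Take $\phi^n=0$, and use Lemma \ref{uat} to choose $\rho^n$ with $|\rho^n-u|_E\to0$. Then {\bf (A1)} and {\bf (A2)} hold, but $\rho^n\to u\ne0$.

\medskip
{\bf Test 2:} The terminal term of $L_1$ cannot in general be replaced by the training penalty $\|\phi^n(T)-g(\cdot,\rho^n(T))\|_\Omega^2$. Let $\Omega$ be the unit ball of $\R^7$ and $g(x,\rho)=\rho^7$. Fix a non-zero $\chi\ge0$ in $\mathcal C_c^\infty(\Omega)$ and put $m_n=nt\chi(nx)$. Then $m_n(0)=0$ and $\|\partial_tm_n-\Delta m_n\|=O(n^{-1/2})$. Let $v_n$ be the smooth solution of $\partial_tv_n+\Delta v_n=0$ with $v_n=0$ on $\Gamma$ and $v_n(T)=m_n(T)^7$. If $e_1>0$ is the first Dirichlet eigenfunction and $\lambda_1$ its eigenvalue, then, uniformly in $t$,
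\[
\int_\Omega v_n(t)e_1\,dx\ \longrightarrow\ e^{-\lambda_1(T-t)}\,T^7e_1(0)\int_\Omega\chi^7dx>0.
\]
Choose networks $(\phi^n,\rho^n)$ sufficiently close to $(v_n,m_n)$ by Lemma \ref{uat}. Their residuals, initial errors and training penalties tend to zero, and {\bf (A3)} holds, but $\phi^n\not\to0$ in $L^1(\Omega_T)$.

\section{Conclusion}\label{concl}
\begin{itemize}
\item Networks with small losses exist because networks approximate polynomials and the residuals are uniformly continuous on bounded sets.
\item Convergence to the solution follows from one lemma on the heat equation, applied first to HJB and then to FP.
\item The convergence holds in the energy norm, without coercivity or monotonicity.
\end{itemize}
As in \cite{AM}, the results give no rate and do not address the training algorithm. We do not know whether {\bf (A3)} can be weakened to convergence of the boundary values in $L^2(\Gamma)$.

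\appendix

\section{Proof of Theorem \ref{one}}\label{appA}

\begin{lemma}\label{uat}
For every $u\in\mathcal C^{1,2}$ and $\delta>0$ there is $\Phi\in\mathcal N(\sigma)$ with $|u-\Phi|_E\le\delta$.
\end{lemma}

\noindent\emph{Proof.} Let $M$ be the closure of $\mathcal N(\sigma)$ in $\mathcal C^{1,2}$ for the seminorm $|\cdot|_E$. It is a vector space.

We first show that $M$ contains the polynomials. Choose a mollifier $k\in\mathcal C_c^\infty(\R)$ for which $s=\sigma*k$ is not constant. Since $s$ is bounded, it is not a polynomial, so none of its derivatives vanishes identically. The Riemann sums of
\[
s(w\cdot z+c)=\int\sigma(w\cdot z+c-y)\,k(y)\,dy
\]
are networks. They converge in $|\cdot|_E$ because $\sigma,\sigma',\sigma''$ are uniformly continuous on bounded intervals. Hence $s(w\cdot z+c)\in M$ for all $w$ and $c$. This function is smooth in $(w,z)$, so its difference quotients in $w$, and those of its derivatives, converge in $|\cdot|_E$. By induction,
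\[
\partial_w^\alpha\,s(w\cdot z+c)=z^\alpha s^{(|\alpha|)}(w\cdot z+c)\in M
\]
for every multi-index $\alpha$. Taking $w=0$ and $c$ with $s^{(|\alpha|)}(c)\ne0$ gives $z^\alpha\in M$.

Now extend $u$ by $2u(0,x)-u(-t,x)$ for $-T<t<0$ and by $2u(T,x)-u(2T-t,x)$ for $T<t<2T$. Multiply by a smooth cutoff equal to $1$ near $E$. This gives a compactly supported $v$ on $\R^{1+d}$ such that $Jv$ is continuous and equals $Ju$ on $E$. For the Gaussian kernel $G_\tau$ of variance $\tau$, we have $J(v*G_\tau)=(Jv)*G_\tau\to Jv$ uniformly as $\tau\to0$. Each $v*G_\tau$ is entire, so its Taylor polynomials converge to it in $|\cdot|_E$. Thus $u\in M$. \hfill$\square$

\medskip
\noindent\emph{Proof of the theorem.} By (\ref{div}), each residual has the form
\[
\mathcal H_i(\rho_\theta,\phi_\omega)=R_i(x,J\rho_\theta,J\phi_\omega),
\]
and $R_i(x,J\rho,J\phi)=0$ on $E$. Let $D$ be a closed ball containing all points within distance $1$ of the compact set $(J\rho,J\phi)(E)$.

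On $D$, the function $\nabla_pH$ is bounded by a Lipschitz constant of $H$, and $\nabla_{pp}H$, $\nabla_{\rho p}H$ are bounded by one of $\nabla_pH$. Products of bounded Lipschitz functions are Lipschitz. So, by {\bf (H3)}, every term of $R_i$ other than $\rho B$ is Lipschitz on $D$, uniformly in $x$. The term $\rho B$ is uniformly continuous on the compact set $\Omega\times D$. Hence the functions $R_i(x,\cdot)$ have a common modulus of continuity $\eta$ on $D$.

For $0<\delta\le1$, Lemma \ref{uat} gives networks with $|\rho_\theta-\rho|_E+|\phi_\omega-\phi|_E\le\delta$. Then $|\mathcal H_i(\rho_\theta,\phi_\omega)|\le\eta(\delta)$ on $E$, and the initial and terminal errors are at most $\delta$. Therefore
\[
L_i(\rho_\theta,\phi_\omega)\le\eta(\delta)^2+\delta^2,\qquad i=1,2,
\]
and it suffices to take $\delta$ small. \hfill$\square$

\section{Proof of Theorem \ref{two}}\label{appB}

In case (a), the networks are bounded $\mathcal C^2$ functions that vanish on $\Gamma$ and satisfy (\ref{dir}). They form a bounded solution in $V\times V$, so $(\phi^n,\rho^n)=(\phi,\rho)$ by uniqueness.

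For case (b) we use two textbook facts, valid for every bounded open $\Omega$.
\begin{itemize}
\item If $u\in L^2(0,T;H^1_0)$ and $\partial_tu\in L^2(0,T;H^{-1})$, then $u\in\mathcal C([0,T];L^2)$, and $\|u(t)\|_\Omega^2$ is absolutely continuous with derivative $2\langle\partial_tu,u\rangle$ \cite[Chapter III, Lemma 1.2]{Temam}.
\item $L^2(\Omega)$ has an orthonormal basis of functions $e_k\in H^1_0(\Omega)$ with $-\Delta e_k=\lambda_ke_k$ and $0<\lambda_k\uparrow\infty$ \cite[Theorem 9.31]{Brezis}.
\end{itemize}
Suppose that $u\in V$ solves $\partial_tu-\nu\Delta u=f+\dv F$ with $f,F\in L^2(\Omega_T)$. By the first fact we may test with $u$, and Young's inequality gives, for almost every $t$,
\begin{equation}\label{energy}
\frac{d}{dt}\|u\|_\Omega^2+\nu\|\nabla u\|_\Omega^2\le2\|f\|_\Omega\|u\|_\Omega+\nu^{-1}\|F\|_\Omega^2 .
\end{equation}

\begin{lemma}\label{heat}
Let $u_n\in V$ solve $\partial_tu_n-\nu\Delta u_n=f_n+\dv F_n$. Suppose that $u_n(0)$ converges in $L^2(\Omega)$ and that
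\[
|f_n|\le h_n+K|\nabla u_n|,\qquad |F_n|\le h_n+K|u_n|,\qquad \sup_n\|h_n\|<\infty .
\]
\begin{itemize}
\item[(i)] A subsequence of $(u_n)$ converges in $L^2(\Omega_T)$.
\item[(ii)] If $(u_n)$ and $(F_n)$ converge in $L^2(\Omega_T)$, then $(u_n)$ converges in $V$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} Below, $C$ depends only on $\nu$ and $K$. Inserting the bounds on $f_n$ and $F_n$ in (\ref{energy}) and using Young's inequality, we get
\[
\frac{d}{dt}\|u_n\|_\Omega^2+\frac\nu2\|\nabla u_n\|_\Omega^2\le C\big(\|h_n\|_\Omega^2+\|u_n\|_\Omega^2\big).
\]
By Gronwall's inequality, $(u_n)$ is bounded in $V$. Hence $(f_n)$ and $(F_n)$ are bounded in $L^2(\Omega_T)$.

(i) The coefficient $c_{n,k}(t)=\int_\Omega u_n(t)e_k\,dx$ has derivative
\[
c_{n,k}'=\int_\Omega\big(f_ne_k-(F_n+\nu\nabla u_n)\cdot\nabla e_k\big)\,dx,
\]
so for fixed $k$ it is bounded in $H^1(0,T)$. By the Arzel\`a--Ascoli theorem and a diagonal argument, each $c_{n,k}$ converges uniformly along one common subsequence. The tails satisfy $\sum_{k\ge N}\int_0^Tc_{n,k}^2\,dt\le\lambda_N^{-1}\|\nabla u_n\|^2$, which tends to zero as $N\to\infty$, uniformly in $n$. So this subsequence converges in $L^2(\Omega_T)$.

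(ii) Apply (\ref{energy}) to $u_n-u_l$ and integrate in time:
\[
\|u_n-u_l\|_V^2\le C\big(\|u_n(0)-u_l(0)\|_\Omega^2+\|f_n-f_l\|\,\|u_n-u_l\|+\|F_n-F_l\|^2\big).
\]
Since $(f_n)$ is bounded, the right side tends to zero as $n,l\to\infty$. \hfill$\square$

\medskip
\noindent\emph{Proof of (b).} It suffices to show that every subsequence has a further subsequence converging to $(\phi,\rho)$. We pass to subsequences without changing notation. Put
\[
r_i^n=\mathcal H_i(\rho^n,\phi^n),\qquad H^n=H(x,\rho^n,\nabla\phi^n),\qquad a^n=a(x,\rho^n,\nabla\phi^n).
\]
The functions $v_n=\phi^n-b_1^n$ and $m_n=\rho^n-b_2^n$ belong to $V$ and satisfy
\begin{align}
-\partial_tv_n-\nu\Delta v_n&=(\partial_tb_1^n-r_1^n-H^n)+\dv(\nu\nabla b_1^n),\label{hjb}\\
\partial_tm_n-\nu\Delta m_n&=(r_2^n-\partial_tb_2^n)+\dv(a^n+\nu\nabla b_2^n).\label{fp}
\end{align}
By {\bf (A1)} and {\bf (A3)}, the total error
\[
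\zeta_n=\sum_{i=1}^2\big(|r_i^n|+|\partial_tb_i^n|+K|b_i^n|+(K+\nu)|\nabla b_i^n|\big)
\]
tends to zero in $L^2(\Omega_T)$. Also $\|b_i^n\|_V\to0$, because $H^1(0,T;L^2)$ embeds in $\mathcal C([0,T];L^2)$. Hence {\bf (A1)} gives $v_n(T)\to\phi(T)$ and $m_n(0)\to\rho_0$ in $L^2(\Omega)$.

\medskip
\emph{The HJB equation.} By {\bf (G)}, Lemma \ref{heat} applies to (\ref{hjb}), with time reversed and $h_n=\kappa+\zeta_n$. Here $F_n=\nu\nabla b_1^n\to0$. By (i) and (ii), a subsequence of $(v_n)$ converges in $V$ to some $\phi^*$. In particular, $\nabla\phi^n\to\nabla\phi^*$ in $L^2(\Omega_T)$.

\medskip
\emph{The FP equation.} Lemma \ref{heat} now applies to (\ref{fp}), with $h_n=\kappa+\zeta_n+K|\nabla\phi^n|$. By (i), a subsequence of $(m_n)$, and so of $(\rho^n)$, converges in $L^2(\Omega_T)$ to some $\rho^*$. Along a further subsequence, $(\rho^n,\nabla\phi^n)$ converges almost everywhere and is dominated by a fixed $L^2$ function. By {\bf (G)} and dominated convergence,
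\begin{equation}\label{nonlin}
H^n\to H(x,\rho^*,\nabla\phi^*),\qquad a^n\to a(x,\rho^*,\nabla\phi^*)\qquad\text{in }L^2(\Omega_T).
\end{equation}
So $F_n=a^n+\nu\nabla b_2^n$ converges, and (ii) gives $m_n\to\rho^*$ in $V$.

\medskip
\emph{The limit.} By (\ref{nonlin}), we can pass to the limit in (\ref{hjb}) and (\ref{fp}) in the sense of distributions. Thus $(\phi^*,\rho^*)\in V\times V$ satisfies both equations of (\ref{dir}). The convergence holds in $\mathcal C([0,T];L^2)$, so $\rho^*(0)=\rho_0$. For the same reason, along a subsequence, $\phi^n(T)\to\phi^*(T)$ and $\rho^n(T)\to\rho^*(T)$ almost everywhere in $\Omega$. Then {\bf (A2)} and the continuity of $g(x,\cdot)$ give $\phi^*(T)=g(\cdot,\rho^*(T))$.

So $(\phi^*,\rho^*)$ solves (\ref{dir}), and it is bounded if the networks are uniformly bounded. Under either alternative in (b), it equals $(\phi,\rho)$. Since $\|b_i^n\|_V\to0$, we conclude that $\|\phi^n-\phi\|_V+\|\rho^n-\rho\|_V\to0$. \hfill$\square$

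\end{document}
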